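\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A note on sharp restricted isometry thresholds\\ for the convergence of RED algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exact worst-case conditions under which regularization-by-denoising (RED) iterations recover a low-dimensional model at a linear rate. For the modified RED algorithm of Traonmilin and Aujol with an approximately orthogonal projection, we compute the restricted isometry threshold for every relaxation parameter $\lambda\in(0,1]$. When the gradient step is nonexpansive, it increases from $1/2$ to $1/\sqrt2$ as $\lambda$ decreases. We also give the exact threshold under a weaker isometry condition suited to compressed sensing, and the optimal contraction factor for restricted Lipschitz projections with no orthogonality assumption. Finally, we prove that classical RED converges under the hypotheses used for generalized projected gradient descent, and that RED can succeed when the latter fails for every step size. This answers the three questions of Traonmilin and Aujol.
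\end{abstract}

\section{Introduction}
Our aim is to recover an element $\hat x$ of a model set $\Sigma\subset\bR^N$ from
\begin{equation}
y=A\hat x+e,
\end{equation}
where $A\in\bR^{m\times N}$ is known and $e\in\bR^m$ is a noise. The model is accessed through a map $P_\Sigma$, typically a denoiser. Given $\mu>0$ and $\lambda\in(0,1]$, classical RED~\cite{romano,reehorst} is the iteration
\begin{equation}\label{eq:RED}
x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-P_\Sigma(x_n)),
\end{equation}
and the modified RED algorithm of Traonmilin and Aujol~\cite{TA} is
\begin{equation}\label{eq:modRED}
z_n=(1-\lambda)x_n+\lambda P_\Sigma(x_n),\qquad x_{n+1}=z_n-\mu A^T(Az_n-y).
\end{equation}
For $\lambda=1$, \eqref{eq:modRED} is generalized projected gradient descent (GPGD). Let $\delta$ be the restricted isometry constant of $\mu A^TA$ and $\beta$ the restricted Lipschitz constant of $P_\Sigma$ (see Section~\ref{sec:not}). GPGD recovers $\hat x$ stably and linearly when $\delta\beta<1$~\cite{TAG,JTN,JTA}. Write $M=I-\mu A^TA$. The main result of~\cite{TA} states that, if $P_\Sigma$ is within $\eta$ of the orthogonal projection and $r_0:=\delta\beta+(1-\lambda)\|M\|_\op<1$, then \eqref{eq:modRED} satisfies
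\begin{equation}\label{eq:TA}
\|x_n-\hat x\|_2\le r_0^n\|x_0-\hat x\|_2+\frac{(1-\lambda)\|M\|_\op\,\eta+\mu\|A^Te\|_2}{1-r_0}.
\end{equation}
This guarantee deteriorates as $\lambda$ decreases. Three questions are raised in~\cite{TA}: whether orthogonality can be dropped, whether classical RED converges under comparable hypotheses, and whether some setting favors RED over GPGD.

We know of no later improvement of~\eqref{eq:TA}. Other analyses of RED use global assumptions on the denoiser, and give convergence to a fixed point or a critical point~\cite{reehorst,cohen,hurault22,hurault26}. Recovery of $\hat x$ is obtained in~\cite{liu} under a restricted eigenvalue condition, but the result on RED there requires a nonexpansive denoiser, which excludes projections onto non-convex models.

In this note we prove the following.
\begin{itemize}
\item For approximately orthogonal projections, modified RED converges as soon as $\delta$ is below an explicit threshold, and it may fail at the threshold (Theorems~\ref{th:main} and~\ref{th:sharp}). For $\|M\|_\op=1$ the condition reads
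\begin{equation}\label{eq:L1}
\delta<\frac1{1+\lambda}\quad\text{if }\lambda\ge\frac{\sqrt{17}-3}{2},\qquad\qquad
\delta^2<\frac12-\frac{\lambda^2}{8(1-\lambda)}\quad\text{otherwise}.
\end{equation}
On a general closed set the orthogonal projection has $\beta=2$, so that~\eqref{eq:TA} needs $\delta<\lambda/2$.
\item We also find the exact threshold for a weaker isometry constant. It covers the recovery of $k$-sparse vectors from a number of measurements of order $k\log(N/k)$.
\item Without orthogonality, \eqref{eq:TA} holds with $\lambda\delta\beta$ in place of $\delta\beta$ and with no term in $\eta$. The resulting factor is optimal.
\item Classical RED can be tuned to converge on all instances with constants $\delta,\beta$ if and only if $\delta\beta<1$. For orthogonal projections we find the exact admissible range of $\lambda/\mu$ (Theorem~\ref{th:classical}).
\end{itemize}

We view RED as a linear system in feedback with $P_\Sigma$. This is the setting of the small gain theorem and of the circle criterion~\cite{zames,MR}, which was applied to optimization algorithms in~\cite{LRP}. Our contribution is to use the restricted isometry as a constraint on the moments of the spectral measure of the feedback signal. The extremal measures then provide the counterexamples. The limiting value $1/\sqrt2$ in~\eqref{eq:L1} already appears for another algorithm, namely alternating projections for sparse vectors when $AA^T=I$~\cite[Corollary 3.13]{HLN}.

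\section{Notations}\label{sec:not}
Apart from Definition~\ref{def:weak}, the notions below come from~\cite{TAG,TA}.

\begin{definition}[Restricted isometry constant]
For a symmetric matrix $B$, the restricted isometry constant (RIC) $\delta_\Sigma(B)$ is the least $\delta\ge0$ such that $\|(I-B)v\|_2\le\delta\|v\|_2$ for every $v\in\Sigma-\Sigma$.
\end{definition}

\begin{definition}[Weak restricted isometry constant]\label{def:weak}
The weak RIC $\bar\delta_\Sigma(B)$ is the least $\bar\delta\ge0$ such that, for all $x,x_1,x_2\in\Sigma$,
\begin{equation}
|\ls(I-B)(x_1-x),x_2-x\rs|\le\frac{\bar\delta}{2}\left(\|x_1-x\|_2^2+\|x_2-x\|_2^2\right).
\end{equation}
\end{definition}

Clearly $\bar\delta_\Sigma(B)\le\delta_\Sigma(B)$. Moreover, the usual restricted isometry property (RIP)
\begin{equation}\label{eq:RIP}
(1-\delta')\|v\|_2^2\le\mu\|Av\|_2^2\le(1+\delta')\|v\|_2^2\qquad(v\in\Sigma-\Sigma)
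\end{equation}
implies $\bar\delta_\Sigma(\mu A^TA)\le3\delta'$. Indeed, $u=x_1-x$, $v=x_2-x$ and $u-v$ all belong to $\Sigma-\Sigma$, and $2\ls Mu,v\rs=\ls Mu,u\rs+\ls Mv,v\rs-\ls M(u-v),u-v\rs$.

\begin{definition}[Restricted Lipschitz projection]
A map $P:\bR^N\to\Sigma$ is a restricted $\beta$-Lipschitz projection if $\|P(z)-x\|_2\le\beta\|z-x\|_2$ for every $z\in\bR^N$ and $x\in\Sigma$.
\end{definition}

\begin{definition}[Approximately orthogonal projection]
For a closed set $\Sigma$, let $P_\Sigma^\perp(z)$ be the set of points of $\Sigma$ nearest to $z$. A map $P:\bR^N\to\bR^N$ is $\eta$-orthogonal if, for every $z$, the point $P(z)$ is within distance $\eta$ of an element of $P^\perp_\Sigma(z)$. It is orthogonal if $\eta=0$.
\end{definition}

Set-valued maps are allowed: the conditions must then hold for every value, and the algorithms may pick any value. An orthogonal projection is restricted $2$-Lipschitz by the triangle inequality, and restricted $1$-Lipschitz if $\Sigma$ is convex.

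\begin{definition}[Stable recovery]
An algorithm stably recovers $\Sigma$ with rate $r<1$ if there is a constant $C$ such that, for all $\hat x\in\Sigma$, $x_0$, $e$ and $n$,
\begin{equation}\label{eq:stable}
\|x_n-\hat x\|_2\le C\left(r^n\|x_0-\hat x\|_2+\mu\|A^Te\|_2+\eta\right).
\end{equation}
Here $C$ does not depend on $\eta$. The term $\eta$ is absent from statements about restricted Lipschitz projections.
\end{definition}

For both algorithms, the error $u_n=x_n-\hat x$ obeys
\begin{equation}\label{eq:rec}
u_{n+1}=Fu_n+Gp_n+w_n,\qquad
(F,G)=\begin{cases}((1-\lambda)M,\ \lambda M)&\text{for \eqref{eq:modRED}},\\ (M-\lambda I,\ \lambda I)&\text{for \eqref{eq:RED}},\end{cases}
\end{equation}
with $p_n\in\Sigma-\hat x$ and $w_n$ defined as follows. If $P_\Sigma$ is restricted $\beta$-Lipschitz, we take $p_n=P_\Sigma(x_n)-\hat x$, and then
\begin{equation}\label{eq:lip}
\|p_n\|_2\le\beta\|u_n\|_2,\qquad w_n=\mu A^Te.
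\end{equation}
If $P_\Sigma$ is $\eta$-orthogonal, we take for $\hat x+p_n$ an element of $P_\Sigma^\perp(x_n)$ within $\eta$ of $P_\Sigma(x_n)$. Since $\|u_n-p_n\|_2\le\|u_n\|_2$, we get
\begin{equation}\label{eq:orth}
\|p_n\|_2^2\le2\ls u_n,p_n\rs,\qquad\|w_n\|_2\le\mu\|A^Te\|_2+\|G\|_\op\,\eta.
\end{equation}
The first inequality in~\eqref{eq:orth} is the starting point of Foucart's analysis of iterative hard thresholding~\cite{foucart}.

We say that an algorithm \emph{may fail} under given hypotheses if some under-determined $A$, closed set $\Sigma\ni0$ and projection $P_\Sigma$ satisfy them, and $x_n\not\to\hat x$ for $\hat x=0$, $e=0$ and some $x_0$.

\section{Sharp convergence of the modified RED algorithm}\label{sec:mod}
Throughout this section, $\delta$, $\bar\delta$ and $L$ are numbers such that
\begin{equation}\label{eq:standing}
\delta_\Sigma(\mu A^TA)\le\delta,\qquad\bar\delta_\Sigma(\mu A^TA)\le\bar\delta,\qquad\max(1,\|M\|_\op)\le L,
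\end{equation}
and we set
\begin{equation}
a=1-\lambda,\qquad\theta=(1-\lambda)L.
\end{equation}
The spectrum of $M$ lies in $[-L,1]$. If $m<N$, then $1$ is an eigenvalue of $M$ and one can take $L=\|M\|_\op$. We first reduce convergence to an inequality in one real variable.

\begin{lemma}\label{lem:freq}
Suppose $P_\Sigma$ is $\eta$-orthogonal and $\theta<\rho\le1$. Let $c,\alpha_+,\alpha_-\in\bR$ and $\tau\ge0$ satisfy
\begin{equation}\label{eq:major}
\frac{\lambda t}{\sigma\rho-at}\le c+\alpha_\sigma t+\tau t^2\qquad\text{for all }t\in[-L,1],\ \sigma=\pm1,
\end{equation}
and
\begin{equation}\label{eq:gamma}
\gamma:=c+\max(|\alpha_+|,|\alpha_-|)\frac{\bar\delta}{\rho}+\tau\delta^2<\frac12.
\end{equation}
Then modified RED stably recovers $\Sigma$ with a rate $r<\rho$.
\end{lemma}

\begin{proof}
Choose $r\in(\theta,\rho)$ close to $\rho$. By uniform continuity, after a small increase of $c$, both \eqref{eq:major} and \eqref{eq:gamma} hold with $r$ in place of $\rho$. We keep the names $c$ and $\gamma$ for the new values.

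\emph{Step 1: a bound at every frequency.} For $t\in[-L,1]$ put $f=at/r$ and $g=\lambda t/r$, so that $|f|<1$ and $fg\ge0$. Define
\[
K_t(\omega)=\sum_{j\ge1}gf^{j-1}\exp(-\ii j\omega)=\frac{g}{\exp(\ii\omega)-f}.
\]
With $s=\cos\omega$, we have $\mathrm{Re}\,K_t(\omega)=g(s-f)/(1-2fs+f^2)$. This function of $s\in[-1,1]$ is convex, as its second derivative is $4fg(1-f^2)/(1-2fs+f^2)^3$. Its value at $s=\sigma$ is $\lambda t/(\sigma r-at)$. Hence, with $\alpha'=(\alpha_++\alpha_-)/2$ and $\alpha''=(\alpha_+-\alpha_-)/2$,
\begin{equation}\label{eq:allfreq}
\mathrm{Re}\,K_t(\omega)\le c+\tau t^2+(\alpha'+\alpha''\cos\omega)t.
\end{equation}
Note that $|\alpha'|+|\alpha''|=\max(|\alpha_+|,|\alpha_-|)$.

\emph{Step 2: use of the isometry constants.} Fix $n$. Let $q_j=r^{-j}p_j$ for $0\le j\le n$ and $q_j=0$ for all other $j\in\mathbb Z$. By~\eqref{eq:rec}, for $0\le j\le n$ we have $r^{-j}u_j=b_j+r^{-j}v_j$, where
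\[
b_j=\sum_{l<j}(F/r)^{j-1-l}(G/r)q_l,\qquad v_j=F^ju_0+\sum_{l=0}^{j-1}F^{j-1-l}w_l.
\]
Consider the coordinates of $(b_j)$ and $(q_j)$ along a unit eigenvector of $M$ with eigenvalue $t$. If $\widehat q$ is the Fourier series of the second sequence, that of the first is $K_t\widehat q$. By Parseval's identity, the scalar product of these two real sequences is $\frac1{2\pi}\int_0^{2\pi}\mathrm{Re}\,K_t\,|\widehat q|^2\,d\omega$. We apply~\eqref{eq:allfreq}, use Parseval's identity again, and sum over an orthonormal eigenbasis:
\[
\sum_j\ls b_j,q_j\rs\le\sum_j\Big(c\|q_j\|_2^2+\tau\|Mq_j\|_2^2+\alpha'\ls Mq_j,q_j\rs+\alpha''\ls Mq_j,q_{j-1}\rs\Big).
\]
As $p_j\in\Sigma-\hat x$, we have $\|Mq_j\|_2\le\delta\|q_j\|_2$, $|\ls Mq_j,q_j\rs|\le\bar\delta\|q_j\|_2^2$ and
\[
|\ls Mq_j,q_{j-1}\rs|\le\frac{\bar\delta}2\left(r\|q_j\|_2^2+r^{-1}\|q_{j-1}\|_2^2\right).
\]
Therefore $\sum_j\ls b_j,q_j\rs\le\gamma S^2$, where $S^2=\sum_j\|q_j\|_2^2$.

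\emph{Step 3: use of orthogonality.} Let $V^2=\sum_{j=0}^nr^{-2j}\|v_j\|_2^2$. By~\eqref{eq:orth},
\[
S^2\le2\sum_{j=0}^n\ls b_j+r^{-j}v_j,q_j\rs\le2\gamma S^2+2SV,
\]
so $S\le2V/(1-2\gamma)$. Since $\|F\|_\op\le\theta$ and $\|G\|_\op\le\lambda L$, the Cauchy--Schwarz inequality gives $\|b_n\|_2\le\lambda LS/\sqrt{r^2-\theta^2}$. Thus
\[
\|u_n\|_2\le\left(1+\frac{2\lambda L}{(1-2\gamma)\sqrt{r^2-\theta^2}}\right)r^nV.
\]
Finally $\|v_j\|_2\le\theta^j\|u_0\|_2+(\mu\|A^Te\|_2+\lambda L\eta)/(1-\theta)$, whence
\[
r^nV\le\frac{r^{n+1}\|u_0\|_2}{\sqrt{r^2-\theta^2}}+\frac{\mu\|A^Te\|_2+\lambda L\eta}{(1-\theta)\sqrt{1-r^2}}.
\]
This proves~\eqref{eq:stable}.
\end{proof}

For $\theta<1$, define the threshold
\begin{equation}\label{eq:dstar}
\delta^*(\lambda,L)=\begin{cases}
\dfrac1{1+\lambda}&\text{if }(1+\lambda)\theta\le3\lambda-1,\\[3mm]
\sqrt{\dfrac{(1-\theta)\left[(1+\theta)^2-2\lambda L(1-\theta)\right]}{8\lambda(1-\lambda)}}&\text{otherwise}.
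\end{cases}
\end{equation}
The proof below shows that the radicand is positive. For $L=1$, the condition $\delta<\delta^*(\lambda,L)$ is~\eqref{eq:L1}.

\begin{theorem}\label{th:main}
Let $\lambda\in(0,1]$ and let $(x_n)$ be generated by modified RED~\eqref{eq:modRED}.
\begin{enumerate}[label=(\roman*)]
\item Suppose $P_\Sigma$ is restricted $\beta$-Lipschitz and $r:=\lambda\delta\beta+(1-\lambda)\|M\|_\op<1$. Then
\begin{equation}\label{eq:i}
\|x_n-\hat x\|_2\le r^n\|x_0-\hat x\|_2+\frac{\mu\|A^Te\|_2}{1-r}.
\end{equation}
\item Suppose $P_\Sigma$ is $\eta$-orthogonal, $\theta<1$ and $\delta<\delta^*(\lambda,L)$. Then the algorithm stably recovers $\Sigma$. If moreover $\theta\le(3\lambda-1)\delta$, every number in $((1+\lambda)\delta,1)$ is a valid rate.
\item Suppose $P_\Sigma$ is $\eta$-orthogonal and
\begin{equation}\label{eq:iii}
2\lambda\bar\delta+(2+\lambda)\theta<2-\lambda.
\end{equation}
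Then the algorithm stably recovers $\Sigma$, whatever the value of $\delta$.
\end{enumerate}
In (ii) and (iii), the rate and the constant in~\eqref{eq:stable} depend only on $\lambda$, $L$ and $\delta$ (respectively $\bar\delta$).
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:rec}, \eqref{eq:lip} and the RIC,
\[
\|u_{n+1}\|_2\le a\|M\|_\op\|u_n\|_2+\lambda\delta\|p_n\|_2+\mu\|A^Te\|_2\le r\|u_n\|_2+\mu\|A^Te\|_2,
\]
and~\eqref{eq:i} follows by induction.

(ii) For $\rho\in(\theta,1]$ let $h_\rho(t)=\lambda t/(\rho-at)$. The left side of~\eqref{eq:major} is at most $h_\rho(|t|)$. Let $s>0$ be such that $\rho-2as\ge\theta$, and put $\tau=\lambda\rho/(2s(\rho-as)^2)$. Expanding both sides gives
\begin{equation}\label{eq:cubic}
h_\rho(s)+\tau(t^2-s^2)-h_\rho(t)=\tau(t-s)^2\,\frac{\rho-2as-at}{\rho-at},
\end{equation}
which is nonnegative for $t\in[0,L]$. So~\eqref{eq:major} holds with $\alpha_\pm=0$ and $c=h_\rho(s)-\tau s^2$, and Lemma~\ref{lem:freq} applies provided
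\[
\gamma=h_\rho(s)+\tau(\delta^2-s^2)<\frac12.
\]

For $s=\rho/(1+\lambda)$ we have $h_\rho(s)=1/2$ and $\rho-2as=(3\lambda-1)s$. This choice therefore works when $(3\lambda-1)s\ge\theta$ and $\delta<s$. With $\rho=1$, this settles the first case of~\eqref{eq:dstar}. It also gives the statement on the rate. Indeed, $\theta\le(3\lambda-1)\delta$ forces $3\lambda\ge1$, and then every $\rho\in((1+\lambda)\delta,1)$ satisfies $\rho>\theta$, $s>\delta$ and $(3\lambda-1)s\ge\theta$.

In the second case of~\eqref{eq:dstar} we have $a>0$. Take $\rho=1$ and $s=s_0:=(1-\theta)/(2a)$, so that $1-2as_0=\theta$. Then
\begin{equation}\label{eq:gamma2}
\gamma=\frac{\lambda L(1-\theta)}{(1+\theta)^2}+\frac{4a\lambda\,\delta^2}{(1-\theta)(1+\theta)^2}.
\end{equation}
In this case $s_0<1/(1+\lambda)$, so the value of~\eqref{eq:gamma2} at $\delta=s_0$ is $h_1(s_0)<1/2$. Hence \eqref{eq:gamma2} equals $1/2$ at a unique $\delta>s_0$, and solving for it gives $\delta^*(\lambda,L)$. Thus $\gamma<1/2$ for $\delta<\delta^*(\lambda,L)$.

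(iii) Condition~\eqref{eq:iii} implies $\theta<1$. Let $D_\sigma=(1-\sigma a)(1+\sigma\theta)$. We have $D_+\ge D_->0$, because $D_+-D_-=2(\theta-a)$. The function $t\mapsto\lambda t/(\sigma-at)$ is convex on $[-L,1]$, and it coincides with the affine function $\lambda(\theta+\sigma t)/D_\sigma$ at both end points. So~\eqref{eq:major} holds with $\rho=1$, $\tau=0$, $c=\lambda\theta/D_-$ and $\alpha_\sigma=\sigma\lambda/D_\sigma$. This gives
\begin{equation}\label{eq:gamma3}
\gamma=\frac{\lambda(\theta+\bar\delta)}{D_-}=\frac{\lambda(\theta+\bar\delta)}{(2-\lambda)(1-\theta)},
\end{equation}
and $\gamma<1/2$ is equivalent to~\eqref{eq:iii}.
\end{proof}

Part (i) is elementary and answers the first question of~\cite{TA}. It applies whenever~\eqref{eq:TA} does, its rate is $r_0-(1-\lambda)\delta\beta$, and it has no error floor in $\eta$. If $\|M\|_\op=1$, its condition is just $\delta\beta<1$, for every $\lambda$.

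Part (ii) shows that relaxation can improve both identifiability and the guaranteed rate. Take for instance $L=1$ and $\delta=1/2$. GPGD may fail, by Theorem~\ref{th:sharp} below, whereas modified RED with $\lambda=3/5$ converges with any rate larger than $4/5$. For these values and $\beta=2$, one has $r_0=7/5$.

Part (iii) reaches a regime which is closed to the RIC. Let $\Sigma$ be the set of $k$-sparse vectors and $(\be_i)$ the canonical basis. Then $N\delta^2\ge\sum_i\|M\be_i\|_2^2\ge N-m$, so $\delta\beta<1$ forces $m>(1-\beta^{-2})N$. On the other hand, a matrix with independent $\mathcal N(0,1/m)$ entries satisfies~\eqref{eq:RIP} with $\mu=1$ and $\delta'=1/12$, with high probability, once $m\ge C_0k(1+\log(N/k))$ for an absolute constant $C_0$~\cite[Chapter 9]{FR}. We can then take $\bar\delta=1/4$. Since $2\bar\delta+3\theta<1$ implies~\eqref{eq:iii}, modified RED with hard thresholding recovers all $k$-sparse vectors for every $\lambda$ such that $(1-\lambda)L<1/6$.

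We now show that the conditions of Theorem~\ref{th:main} are sharp.

\begin{theorem}\label{th:sharp}
Let $\lambda\in(0,1]$, $\mu>0$, $L\ge1$, $\beta\ge1$ and $\delta,\bar\delta\in[0,1)$. In each item, we impose $\|M\|_\op\le L$ and the bound in~\eqref{eq:standing} on the isometry constant that the item mentions.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\beta\le L$, there is a noiseless instance with $\|M\|_\op=L$ and a restricted $\beta$-Lipschitz projection such that $\|x_1-\hat x\|_2=(\lambda\delta\beta+\theta)\|x_0-\hat x\|_2$ and $x_0\ne\hat x$. If $\lambda\delta\beta+\theta\ge1$, and either $L=1$ or $\beta\ge2$, modified RED may fail with a restricted $\beta$-Lipschitz projection.
\item If $\theta\ge1$, or if $\theta<1$ and $\delta\ge\delta^*(\lambda,L)$, modified RED may fail with an orthogonal projection.
\item If $2\lambda\bar\delta+(2+\lambda)\theta\ge2-\lambda$, modified RED may fail with an orthogonal projection.
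\end{enumerate}
\end{theorem}

\begin{proof}
Every diagonal matrix with entries in $[-L,1]$ is of the form $I-\mu A^TA$ with $A$ square. We can then append a zero column to $A$ and a zero coordinate to $\Sigma$, and let $P_\Sigma$ ignore the new coordinate. This makes $A$ under-determined and preserves all the hypotheses. It is therefore enough to specify $M$, $\Sigma$ and $P_\Sigma$. We always take $\hat x=0$ and $e=0$.

For the first claim of (i), let $M=\diag(-L,0)$, $v=(\delta/L,\sqrt{1-\delta^2/L^2})$, $\Sigma=\bR_+v$ and $x_0=(1/\beta,0)$. The RIC is $\delta$. Set $P_\Sigma(x_0)=v$ and $P_\Sigma=P^\perp_\Sigma$ elsewhere. This projection is restricted $\beta$-Lipschitz, because $\Sigma$ is convex and, for $t\ge0$,
\[
\beta^2\|x_0-tv\|_2^2=1-2t\delta\beta/L+\beta^2t^2\ge\|v-tv\|_2^2.
\]
We get $x_1=M(ax_0+\lambda v)=-(\theta+\lambda\delta\beta)x_0$.

We turn to the failure claims. If $\theta\ge1$, take $M=-L$ and $\Sigma=\{0\}\subset\bR$, which gives $x_n=(-\theta)^nx_0$. Assume from now on that $\theta<1$, and write $h(t)=\lambda t/(1-at)$. Given $t_1,t_2\in[-1,L]$ and a unit vector $v\in\bR^2$, put
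\begin{equation}\label{eq:cycle}
M=\diag(-t_1,-t_2),\qquad\Sigma=\{-v,0,v\},\qquad x=(h(t_1)v_1,h(t_2)v_2).
\end{equation}
The RIC is $(\sum_iv_i^2t_i^2)^{1/2}$ and the weak RIC is $|\sum_iv_i^2t_i|$. Since $t(ah(t)+\lambda)=h(t)$, we have $M(ax+\lambda v)=-x$. So $x_n=(-1)^nx$ is a trajectory as soon as $P_\Sigma(\pm x)=\pm v$. An orthogonal projection can take these values when
\[
\ls x,v\rs=\sum_iv_i^2h(t_i)\ge\frac12,
\]
and it must take them when the inequality is strict.

(ii) In the first case of~\eqref{eq:dstar}, take $t_1=t_2=\delta$. Then $\ls x,v\rs=h(\delta)\ge h(\delta^*)=1/2$. In the second case, take $(t_1,t_2)=(s_0,L)$. As $s_0<\delta^*\le\delta<L$, we can choose $v$ with $\sum_iv_i^2t_i^2=\delta^2$. For $\rho=1$ and $s=s_0$, the right side of~\eqref{eq:cubic} vanishes at $t_1$ and $t_2$. So $\ls x,v\rs$ equals~\eqref{eq:gamma2}, which is at least $1/2$.

(iii) Take $(t_1,t_2)=(-1,L)$ and $v$ with $\sum_iv_i^2t_i=\bar\delta$. At both points, $h(t)=\lambda(\theta+t)/D_-$. So $\ls x,v\rs$ equals~\eqref{eq:gamma3}, which is at least $1/2$.

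(i) If $\beta\ge2$, use~\eqref{eq:cycle} with $(t_1,t_2)=(L,0)$ and $v_1=\delta/L$. Then $\beta\|x\|_2=\lambda\delta\beta/(1-\theta)\ge1=\|v\|_2$. Also $\ls x,v\rs\ge0$, so $\beta\|x+v\|_2\ge2=\|v+v\|_2$. Hence the map sending $\pm x$ to $\pm v$, and equal to an orthogonal projection elsewhere, is restricted $\beta$-Lipschitz.

If $L=1$, the assumption means $\delta\beta\ge1$. Take
\begin{equation}\label{eq:oblique}
M=\diag(1,0),\qquad v=(\beta^{-1},\sqrt{1-\beta^{-2}}),\qquad\Sigma=\bR v,\qquad P_\Sigma(z)=\beta\ls z,\be_1\rs v.
\end{equation}
The RIC is $1/\beta\le\delta$. The map $P_\Sigma$ is linear, has norm $\beta$ and fixes $\Sigma$ pointwise, so it is restricted $\beta$-Lipschitz. Neither $P_\Sigma$ nor the gradient step changes the first coordinate, which thus stays constant along the iterations.
\end{proof}

\section{On the convergence of classical RED}\label{sec:classical}
The fixed points of~\eqref{eq:RED} depend on $\lambda$ and $\mu$ only through their ratio. We therefore separate the step size from the scaling at which the RIC is measured. In this section, $\nu>0$ and $\delta\in[0,1)$ satisfy $\delta_\Sigma(\nu A^TA)\le\delta$, and
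\begin{equation}
\ell=\frac{\lambda\nu}{\mu},\qquad H=\lambda(\lambda I+\mu A^TA)^{-1}.
\end{equation}
One may think of $\nu$ as the step size of GPGD. The choice $\mu=\nu$ gives $\ell=\lambda$. For $j=1,2$, let
\begin{equation}\label{eq:Gamma}
\psi_j(t)=\left(\frac{\ell}{\ell+1-t}\right)^j,\qquad
\Gamma_j=\max_{0\le t\le\delta}\left[1-\frac{1-\delta^2}{1-t^2}\big(1-\psi_j(t)\big)\right].
\end{equation}

The difficulty identified in~\cite{TA} is that $x_n-P_\Sigma(x_n)$ is not in $\Sigma-\Sigma$. The next lemma avoids this vector by a change of norm. It applies to both RED algorithms. We write $|B|=(B^2)^{1/2}$ for a symmetric matrix $B$.

\begin{lemma}\label{lem:gain}
Suppose $P_\Sigma$ is restricted $\beta$-Lipschitz and $\|F\|_\op\le1-\epsilon$ in~\eqref{eq:rec}, with $\epsilon>0$. Let $R=|G|(I-|F|)^{-1}$. If $\|Rv\|_2\le\gamma\|v\|_2$ on $\Sigma-\Sigma$ and $\gamma\beta<1$, then, with $r=\sqrt{1-\epsilon(1-\gamma^2\beta^2)}$,
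\begin{equation}\label{eq:gain}
\|x_n-\hat x\|_2\le\frac1{\sqrt\epsilon}\left(r^n\|x_0-\hat x\|_2+\frac{\mu\|A^Te\|_2}{1-r}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\|u\|_*^2=\ls(I-|F|)^{-1}u,u\rs$, so that $\|u\|_2^2\le\|u\|_*^2\le\|u\|_2^2/\epsilon$. For real numbers $f,g,u,p$ with $|f|<1$, convexity of the square gives $(fu+gp)^2\le|f|u^2+g^2p^2/(1-|f|)$. Divide by $1-|f|$ and sum over a common orthonormal eigenbasis of $F$ and $G$. With~\eqref{eq:lip}, this yields
\[
\|Fu_n+Gp_n\|_*^2\le\|u_n\|_*^2-\|u_n\|_2^2+\|Rp_n\|_2^2\le\|u_n\|_*^2-(1-\gamma^2\beta^2)\|u_n\|_2^2\le r^2\|u_n\|_*^2.
\]
Hence $\|u_{n+1}\|_*\le r\|u_n\|_*+\mu\|A^Te\|_*$, and we conclude by induction.
\end{proof}

To bound $H$ on $\Sigma-\Sigma$, we use the classical reduction of a moment problem to two-point measures~\cite{KS}.

\begin{lemma}\label{lem:moment}
For $v\in\Sigma-\Sigma$ and $j=1,2$, we have $\ls H^jv,v\rs\le\Gamma_j\|v\|_2^2$.
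\end{lemma}

\begin{proof}
Let $v\neq0$ have coordinates $v_i$ in an orthonormal eigenbasis of $I-\nu A^TA$, with eigenvalues $t_i\le1$. Let $T$ be a random variable taking the value $t_i$ with probability $v_i^2/\|v\|_2^2$. Then $\mathbb ET^2\le\delta^2$, and we must bound $\mathbb E\psi_j(T)$.

Put $m_1=\mathbb E(1-T)\ge1-\delta>0$, $m_2=\mathbb E[(1-T)^2]$, $s=1-m_2/m_1<1$ and $\xi=m_1^2/m_2\in(0,1]$. The law with mass $\xi$ at $s$ and mass $1-\xi$ at $1$ has the same first two moments as $T$. Let $Q$ be the polynomial of degree at most two with $Q(s)=\psi_j(s)$, $Q'(s)=\psi_j'(s)$ and $Q(1)=\psi_j(1)=1$. For $t\le1$, the interpolation error is $\psi_j(t)-Q(t)=\psi_j'''(\zeta)(t-s)^2(t-1)/6$ for some $\zeta\le1$. It is nonpositive because $\psi_j'''>0$. Hence
\[
\mathbb E\psi_j(T)\le\mathbb EQ(T)=1-\xi(1-\psi_j(s)).
\]
Moreover $\xi(1-s^2)=1-\mathbb ET^2\ge1-\delta^2$, which gives $|s|\le\delta$ and $\xi\ge(1-\delta^2)/(1-s^2)$. Since $\psi_j(s)\le\psi_j(|s|)\le1$, the bound follows by taking $t=|s|$ in~\eqref{eq:Gamma}.
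\end{proof}

\begin{theorem}\label{th:classical}
Let $(x_n)$ be generated by classical RED~\eqref{eq:RED}.
\begin{enumerate}[label=(\roman*)]
\item Suppose $P_\Sigma$ is restricted $\beta$-Lipschitz, $\lambda+\mu\|A\|_\op^2\le1$ and $\beta^2\Gamma_2<1$. Then \eqref{eq:gain} holds with $\epsilon=\lambda$ and $r=\sqrt{1-\lambda(1-\beta^2\Gamma_2)}$. The condition $\beta^2\Gamma_2<1$ is satisfied whenever
\begin{equation}\label{eq:simple}
(\beta^2-1)\ell^2<1-\delta^2\beta^2.
\end{equation}
\item Suppose $P_\Sigma$ is $\eta$-orthogonal, $\kappa:=2-\lambda-\mu\|A\|_\op^2>0$ and
\begin{equation}\label{eq:lstar}
\ell<\ell^*(\delta):=\begin{cases}1-\delta&\text{if }\delta\le1/3,\\ 2\sqrt{2(1-\delta^2)}-2&\text{if }\delta>1/3.\end{cases}
\end{equation}
Then $\Gamma_1<1/2$ and
\begin{equation}\label{eq:classorth}
\|x_n-\hat x\|_2\le r^n\|x_0-\hat x\|_2+\frac{\mu\|A^Te\|_2+\lambda\eta}{1-r},\qquad
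r^2=1-\lambda\left(\frac1\kappa+\frac{\Gamma_2}{1-2\Gamma_1}\right)^{-1}.
\end{equation}
\item If $\ell\ge\ell^*(\delta)$, classical RED may fail with an orthogonal projection. If $\delta\beta\ge1$, or if $\beta\ge2$ and $\beta^2\Gamma_2\ge1$, it may fail with a restricted $\beta$-Lipschitz projection. The examples satisfy $\nu\|A\|_\op^2\le1$ and depend on $(\lambda,\mu)$ only through $\ell$, so they persist for arbitrarily small steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The spectrum of $F$ lies in $[0,1-\lambda]$, so $R=H$. By Lemma~\ref{lem:moment}, we can apply Lemma~\ref{lem:gain} with $\gamma^2=\Gamma_2$. For $t\in[0,1]$,
\[
(\ell^2+t^2)(\ell+1-t)^2-\ell^2(1+\ell^2)=(1-t)\left[(1-t)t^2+2\ell(t^2-\ell t+\ell^2)\right]\ge0,
\]
that is, $1-\psi_2(t)\ge(1-t^2)/(1+\ell^2)$. Hence $\Gamma_2\le(\delta^2+\ell^2)/(1+\ell^2)$, and \eqref{eq:simple} implies $\beta^2\Gamma_2<1$.

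(ii) For $j=1$, the bracket in~\eqref{eq:Gamma} is $1-(1-\delta^2)/((1+t)(1+\ell-t))$. It is maximal at $t=\min(\delta,\ell/2)$, so
\[
\Gamma_1=1-\frac{1-\delta^2}{(1+\ell/2)^2}\quad\text{if }\ell\le2\delta,\qquad\qquad\Gamma_1=\frac{\ell}{\ell+1-\delta}\quad\text{if }\ell\ge2\delta.
\]
This is an increasing function of $\ell$. Its value at $\ell=2\delta$ is $2\delta/(1+\delta)$, which is at most $1/2$ exactly when $\delta\le1/3$. Solving $\Gamma_1=1/2$ on the relevant branch shows that $\Gamma_1<1/2$ if and only if $\ell<\ell^*(\delta)$.

Each eigenvalue $f$ of $F$ satisfies $1+f\ge\kappa$, and the corresponding eigenvalue of $H$ is $h=\lambda/(1-f)\in(0,1]$. For real $u,p$ and $d=hp-u$, we have $fu+\lambda p=u+(1-f)d$, and therefore
\[
(fu+\lambda p)^2-u^2=\lambda\left(2pd-\frac{1+f}{h}d^2\right)\le\lambda(2pd-\kappa d^2).
\]
Let $d_n=Hp_n-u_n$. By Lemma~\ref{lem:moment} and~\eqref{eq:orth}, $2\ls p_n,d_n\rs\le-(1-2\Gamma_1)\|p_n\|_2^2$. Summing over an orthonormal eigenbasis, we get
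\[
\|Fu_n+\lambda p_n\|_2^2\le\|u_n\|_2^2-\lambda E_n,\qquad E_n:=\kappa\|d_n\|_2^2+(1-2\Gamma_1)\|p_n\|_2^2.
\]
On the other hand, Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality give
\[
\|u_n\|_2^2\le\left(\|d_n\|_2+\sqrt{\Gamma_2}\,\|p_n\|_2\right)^2\le\left(\frac1\kappa+\frac{\Gamma_2}{1-2\Gamma_1}\right)E_n.
\]
The number $r^2$ in~\eqref{eq:classorth} is in $[0,1)$, since $\lambda\kappa\le\lambda(2-\lambda)\le1$. We obtain $\|u_{n+1}\|_2\le r\|u_n\|_2+\|w_n\|_2$, which implies~\eqref{eq:classorth}.

(iii) For $j\in\{1,2\}$, let $t$ be a maximizer in~\eqref{eq:Gamma} and $\xi=(1-\delta^2)/(1-t^2)$. Take
\[
A=\begin{pmatrix}\sqrt{(1-t)/\nu}&0\end{pmatrix},\qquad v=(\sqrt\xi,\sqrt{1-\xi}),\qquad\Sigma=\{0,v\},\qquad x=Hv\neq0.
\]
Then $\delta_\Sigma(\nu A^TA)=\delta$ and $\ls H^jv,v\rs=\Gamma_j$. As $Fx+\lambda v=x$, the point $x$ is a fixed point of~\eqref{eq:RED} as soon as $P_\Sigma(x)=v$. If $\ell\ge\ell^*(\delta)$, take $j=1$. Then $\ls x,v\rs=\Gamma_1\ge1/2$, so $v\in P^\perp_\Sigma(x)$. If $\beta\ge2$ and $\beta^2\Gamma_2\ge1$, take $j=2$. Then $\beta\|x\|_2\ge\|v\|_2$, so the map sending $x$ to $v$, and equal to an orthogonal projection elsewhere, is restricted $\beta$-Lipschitz. If $\delta\beta\ge1$, take $A=\begin{pmatrix}0&\nu^{-1/2}\end{pmatrix}$, with $\Sigma$ and $P_\Sigma$ as in~\eqref{eq:oblique}. The first coordinate of $x_n$ is again constant.
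\end{proof}

This answers the second question of~\cite{TA}. Under the sole GPGD condition $\delta\beta<1$, one can pick $\ell>0$ satisfying~\eqref{eq:simple}, and then $\mu=\nu/(\ell+\nu\|A\|_\op^2)$ and $\lambda=\ell\mu/\nu$. With an orthogonal projection, a tuning that is valid for all models exists if and only if $\delta<1/\sqrt2$, and each noiseless step then contracts the Euclidean distance to $\hat x$. The condition $\kappa>0$ is already necessary for $\Sigma=\{0\}$.

We come to the third question. For small $\lambda$, convergence of RED can be guaranteed by a condition that involves only the kernel of $A$.

\begin{proposition}\label{prop:kernel}
Let $\Pi$ be the orthogonal projector onto $(\ker A)^\perp$ and $\delta_0=\delta_\Sigma(\Pi)$. Then $\delta_0\le\delta_\Sigma(\nu A^TA)$ for all $\nu>0$. Suppose $P_\Sigma$ is restricted $\beta$-Lipschitz, $\delta_0\beta<1$ and $\mu\|A\|_\op^2<2$. Then classical and modified RED stably recover $\Sigma$ for all small enough $\lambda>0$.
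\end{proposition}

\begin{proof}
The first claim follows from $(I-\Pi)(I-\nu A^TA)=I-\Pi$. The matrix $M$ is the identity on $\ker A$, and its other eigenvalues lie in $(-1,1)$. For both algorithms, it follows that $\|F\|_\op<1$ for small $\lambda>0$. Moreover, $R$ is the identity on $\ker A$ and its other eigenvalues tend to $0$ with $\lambda$. Thus $\gamma=\delta_0+\|R-(I-\Pi)\|_\op$ tends to $\delta_0$, and Lemma~\ref{lem:gain} applies for small $\lambda$.
\end{proof}

The advantage over GPGD is not only a matter of upper bounds. Consider
\[
A=\begin{pmatrix}1&0&0\\0&2&0\end{pmatrix},\qquad\Sigma=\{0,1\}\times\bR\times\{0\},\qquad P_\Sigma=P_\Sigma^\perp.
\]
Here $\delta_0=0$, so both RED algorithms recover $\Sigma$ for $\mu<1/2$ and small $\lambda$. Theorem~\ref{th:main}(ii) also applies with $\mu=2/5$ and $\lambda=1/2$, since $L=1$ and $\delta=3/5<\sqrt7/4$. Yet GPGD fails for every step size, with $\hat x=0$ and $e=0$. If $\mu<1/2$, the point $(1-\mu,0,0)$ is fixed. If $\mu\ge1/2$, each step multiplies the second coordinate by $1-4\mu\le-1$.

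Our last result separates the two RED algorithms. We saw that modified RED recovers all $1$-sparse vectors from $O(\log N)$ measurements. Global convergence of classical RED requires at least of the order of $\sqrt N$ measurements.

\begin{proposition}
Let $\Sigma$ be the set of $1$-sparse vectors, $P_\Sigma=P_\Sigma^\perp$, $e=0$ and $N>2m(m+1)$. For all $A$, $\lambda$ and $\mu$, there is $\hat x\in\Sigma$ such that~\eqref{eq:RED} has a fixed point different from $\hat x$.
\end{proposition}

\begin{proof}
The matrix $I-H$ has rank at most $m$ and spectrum in $[0,1]$. It is thus the Gram matrix of vectors $g_1,\dots,g_N\in\bR^m$ with $\|g_i\|_2\le1$ and $\sum_i\|g_i\|_2^2\le m$. If some $g_j$ vanishes, then $A\be_j=0$, and $0$ is a fixed point for $\hat x=\be_j$. Assume now that no $g_j$ vanishes.

There are $N'\ge N/2$ indices with $\|g_i\|_2^2\le2m/N$. We apply Welch's argument~\cite{welch} to these vectors. After normalization, their Gram matrix has trace $N'$ and rank at most $m$, so its squared Frobenius norm is at least $(N')^2/m$. Hence two of them, say $g_i$ and $g_j$ with $\|g_i\|_2\le\|g_j\|_2$, make an angle whose squared cosine is at least $1/m-1/N'>2m/N$. It follows that $t=\ls g_i,g_j\rs/\|g_i\|_2^2$ satisfies $|t|>\sqrt{2m/N}$. Let $\hat x=\be_j$ and
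\[
x=\hat x+H(t\be_i-\hat x)=t\be_i+(I-H)(\be_j-t\be_i).
\]
The $l$-th coordinate of the last term is $\ls g_l,g_j-tg_i\rs$. It vanishes for $l=i$, and its modulus is always at most $\|g_j-tg_i\|_2\le\|g_j\|_2<|t|$. So $P^\perp_\Sigma(x)=\{t\be_i\}$. Consequently $x\ne\hat x$, and $x$ is a fixed point by~\eqref{eq:rec}.
\end{proof}

Some questions remain open. The thresholds for orthogonal projections are exact over the class of all closed models, but they may be larger for a given model, such as sparse vectors or low-rank matrices. For restricted Lipschitz projections with $\beta<2$, we have not shown that the convergence conditions are necessary in Theorem~\ref{th:main}(i) when $L>1$, or in Theorem~\ref{th:classical}(i) at a fixed $\ell$. What are the exact thresholds in these cases? Finally, apart from the one-step factor in Theorem~\ref{th:main}(i), we do not claim that our rates are optimal. What is the exact worst-case rate of RED below the thresholds?

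\end{document}
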